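# Sharp Convergence Rates of the Directed Transmission Method on Resistor Networks with Generic Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the Directed Transmission Method (DTM) can be accelerated by tuning its impedances. We consider resistor networks torn into resistor subnetworks of bounded size and bounded conductances, with constant delays in a fixed range. Let $\kappa$ be the condition number. Equal delays allow an asymptotic decay rate of order $\kappa^{-1/2}$. We prove that when the delays of the lines are rationally independent, the worst-case rate with optimal impedances has order exactly $\kappa^{-3/4}$. For the five-point Poisson problem on $n\times n$ processors, the optimal rate under such delays has order exactly $(\log n/n)^{3/2}$, whereas equal delays give $1/n$. The gap can be removed by splitting the vertex weights differently.

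## 1. Introduction

Wei and Yang [1] solve a sparse symmetric positive definite (SPD) system by tearing its graph into subgraphs and joining the torn vertices with delay lines. Their algorithm, DTM, lets every line have its own delay. With equal delays it becomes the synchronous Virtual Transmission Method (VTM) [2]. They observed that the impedances affect the speed and that DTM is slower than VTM, and they asked whether this gap can be narrowed.

VTM is an algebraic form of the Robin method of Lions [3]. Tuning its parameter is known to give a square-root acceleration, both in domain decomposition [4, 5] and for the closely related distributed ADMM [6]. Passivity makes wave variables stable under constant delays [7], and stability under rationally independent delays is described by the Hale–Silkowski criterion [8, 9, 10]. These results do not say whether the acceleration survives. Other known obstacles to asynchronous acceleration concern variable delays [11] or a factor proportional to the size of the delay [12].

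We show that constant delays, even arbitrarily close to equal, change the exponent of the condition number. The setting is the natural tearing of a resistor network into pieces of bounded size, in which a piece away from the ground is left floating. Under rationally independent delays, suitable impedances always give the rate $\kappa^{-3/4}$, and on some networks no impedances do better. For the Poisson problem we find the exact order, including its logarithmic factor. To our knowledge, these are the first sharp bounds for the gap observed in [1].

The following heuristic explains the exponent. A line of admittance $c$ at unit potential stores energy of order $c$. A potential drop $\eta$ across a resistor dissipates $\eta^2$. With suitable phases, the same drop can sit across the line, supported by a circulating current that dissipates only $c^2\eta$. The rate is then at most $\min(\eta^2/c,\,c\eta)\le\eta^{3/2}$. The main work is to turn this into an exact mode when the admittances vary arbitrarily from line to line.

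The paper proceeds as follows. Section 2 defines the networks, Section 3 the decay rate, and Section 4 the depth of a network. Section 5 states the theorems and Section 6 concludes. The proofs are in the Appendices.

## 2. Torn Resistor Network

We use level-one tearing, so every port $a$ has one twin $a'$ in another subgraph. The pair $e=\{a,a'\}$ is called a *line*. The subgraphs are held by processors $j=1,\dots,N$. Two processors are adjacent, $j\sim k$, if they share a line.

Eliminate the inner vertices, and let $\Lambda_j$ be the resulting matrix on the port set $\mathcal P_j$. We say that the network has *class $K$* if $2\le|\mathcal P_j|\le K$ and

(2.1) $$E_j(v):=v^*\Lambda_jv=\sum_{\{a,d\}\subset\mathcal P_j}w_{ad}|v_a-v_d|^2+\sum_{a\in\mathcal P_j}g_a|v_a|^2,\qquad 0\le w_{ad},\,g_a\le K,$$

where the pairs with $w_{ad}\ge1/K$ connect $\mathcal P_j$. Put $\gamma_j=\sum_{a\in\mathcal P_j}g_a$. Processor $j$ is *floating* if $\gamma_j=0$, and *grounded* otherwise. We also require that the processor graph is connected and has a grounded processor.

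Throughout, $C$ denotes positive constants that depend only on $K$, and $\asymp$ means equality up to such constants. Write $\Lambda=\bigoplus\Lambda_j$ and $E=\sum E_j$. Sums over $j\sim k$ count each adjacent pair once. Define

$$\lambda=\min_{u\ne0}\frac{\sum_j\gamma_ju_j^2+\sum_{j\sim k}(u_j-u_k)^2}{\sum_ju_j^2}\in(0,K^2].$$

For a complex port vector $v$, let $u_j=\max_{a\in\mathcal P_j}|v_a|$. From (2.1),

(2.2) $$\|\Lambda v\|^2\le CE(v),\qquad (u_j-|v_a|)^2+\gamma_ju_j^2\le CE_j(v)\quad(a\in\mathcal P_j).$$

Consequently,

(2.3) $$\lambda\|v\|^2\le CE(v)+C\sum_a(|v_a|-|v_{a'}|)^2.$$

The interface matrix is obtained by identifying twins. Its largest eigenvalue is $\asymp1$. Its smallest is at least $\lambda/C$ by (2.3). It is also at most $C\lambda$, as we see by giving each line between $j$ and $k$ the value $\varphi_j+\varphi_k$, where $\varphi>0$ attains $\lambda$. Hence its condition number is $\kappa\asymp1/\lambda$.

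**Example 2.1** (Poisson problem): Color the unit cells of $\mathbb Z^2$ like a chessboard. Each edge belongs to one black cell, and each vertex to two. The black cells form a rotated square array. Fix $q\ge1$, take an $nq\times nq$ part of this array, and divide it into $n\times n$ blocks of $q\times q$ cells. Impose Dirichlet conditions at the vertices that lie in only one chosen cell. Give each processor the unit resistors on the edges of one block.

The assembled system is the five-point Laplacian. The processors form an $n\times n$ mesh with $q$ lines between neighbors, and exactly the boundary processors are grounded. There are only nine types of block, so we can choose $K$, depending only on $q$, with $\gamma_j\ge1/K$ on the boundary. We have $\lambda\asymp n^{-2}$.

## 3. DTM and Its Decay Rate

Line $e$ has impedance $Z_e>0$ and admittance $c_e=1/Z_e$. We also write $c_a=c_e$ for $a\in e$. An error potential $v$ has inflow currents $\Lambda v$. Its incoming and outgoing waves are

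(3.1) $$p_a=\sqrt{c_a}\,v_a+\frac{(\Lambda v)_a}{\sqrt{c_a}},\qquad q_a=\sqrt{c_a}\,v_a-\frac{(\Lambda v)_a}{\sqrt{c_a}}.$$

The map $v\mapsto p$ is invertible, and $q=Rp$ with $R=(\mathbf I-Z^{1/2}\Lambda Z^{1/2})(\mathbf I+Z^{1/2}\Lambda Z^{1/2})^{-1}$. We shall use the identities

(3.2) $$|p_a|^2=W_a+2P_a,\qquad |q_a|^2=W_a-2P_a,$$

where $W_a=c_a|v_a|^2+|(\Lambda v)_a|^2/c_a$ and $P_a=\operatorname{Re}\big(\bar v_a(\Lambda v)_a\big)$.

By equation (5.7) of [1], the error of DTM satisfies

(3.3) $$p_a(t)=q_{a'}(t-\tau_a).$$

VTM is the case $\tau_a\equiv1$. A *mode* is a solution $e^{st}v$ of (3.3) with $v\neq0$. The *decay rate* and its optimum are

$$\delta(Z,\tau)=\inf\{-\operatorname{Re}s:\ e^{st}v\text{ is a mode}\},\qquad \delta^*(\tau)=\sup_Z\delta(Z,\tau).$$

This is the usual exponential rate of a difference equation [9, Chapter 9]. In $\delta^*$, the impedances may depend on the delays.

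We call the delays *generic* if the numbers $\tau_a$ are linearly independent over $\mathbb Q$. Almost every delay vector is generic.

Slow modes are excited even by a constant initial guess. By (3.2) and (2.3), every mode has $\operatorname{Re}s<0$. Let $\Pi$ exchange twins, and let $\mathbf D(s)=\operatorname{diag}(e^{-s\tau_a})$. If $q(t)=q^0$ for $t<0$, the Laplace transform of $p$ is

$$s^{-1}(\mathbf I-\mathbf D\Pi R)^{-1}(\mathbf I-\mathbf D)\Pi q^0.$$

At a mode, $\mathbf I-\mathbf D$ is invertible, so there is a pole unless $q^0$ lies in a proper subspace. Thus, for almost every $q^0$, the error decays at no exponential rate larger than $\delta$.

## 4. Tiles and Depth

Circulating currents need cycles in which to flow. A *tile* is a set of at most $K$ lines that form a connected multigraph on the processors, with all degrees even and some degree at least four. Two quadrilaterals sharing a vertex form a tile, and so do four parallel lines.

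A network has *depth at least $D$* if there are a processor $j_0$ and a family of line-disjoint tiles with the following property: every processor at distance less than $D$ from $j_0$ is floating, and all its lines belong to these tiles.

**Example 4.1**: Color the unit squares of the processor mesh of Example 2.1 like a chessboard. Pair the black squares with lower left corners $(2i,2k)$ and $(2i+1,2k+1)$. Each pair that fits in the mesh gives $q$ tiles of eight lines. Taking $K\geq 8$, the depth is at least $n/2-3$.

**Example 4.2**: Take a complete binary tree of height $h$, and subdivide every edge into $\ell=2^h$ edges. Replace each new edge by two quadrilaterals in series, each entered and left at opposite corners. Use the result as the processor graph, with one line per edge. Set all $w_{ad}=1$. Set $g_a=1$ at the original leaves and $g_a=0$ elsewhere. This network has class $8$, at most $13\cdot4^h$ processors, and depth at least $4h\ell$.

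## 5. Convergence Theory

**Theorem 5.1** (Speed limit): There is a constant $C_0=C_0(K)$ with the following property. Suppose that a network of class $K$ has $N$ processors and depth at least $D$, where $D\ge C_0\log N$. Then all generic delays $\tau_a\ge1$ satisfy

$$\delta^*(\tau)\le C_0\left(\frac{\log N}{D}\right)^{3/2}.$$

**Theorem 5.2** (The exponent $3/4$):

1. On every network of class $K$, VTM with $Z_e=\lambda^{-1/2}$ has $\delta\ge\lambda^{1/2}/C$.
2. Every network of class $K$ has impedances for which $\delta\ge\lambda^{3/4}/C$ holds simultaneously for all delays in $[1,K]$.
3. The networks of Example 4.2 have $\lambda\asymp4^{-h}$. For large $h$, they satisfy $\delta^*(\tau)\asymp\lambda^{3/4}$ for all generic delays in $[1,K]$.

Part 1 is a version of the known synchronous acceleration. It is included for comparison.

**Theorem 5.3** (Poisson problem): In Example 2.1, with $q$ fixed and $n$ large, all generic delays in $[1,K]$ satisfy

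$$\delta^*(\tau)\asymp\left(\frac{\log n}{n}\right)^{3/2}.$$

This order is attained with only two impedance values, placed independently of the delays.

On the same machine, padding every delay to $K$ gives VTM with rate at least $1/(Cn)$. So waiting improves the optimal rate by a factor of order at least $\sqrt n/(\log n)^{3/2}$.

In Example 4.2, and in Example 2.1 with $q=1$, neighbors share a single line. There the hypothesis concerns just one delay per directed communication link, as in the delay mapping of [1]. For $q>1$, parallel lines must also have independent delays.

The restriction to splittings of the form (2.1) is necessary.

**Proposition 5.4**: In a network of class $K$, the vertex weights can be redistributed between twins so that every subgraph is SPD and $Z_e=\lambda^{-1/2}$ gives $\delta\ge\lambda^{1/2}/C$ for all delays in $[1,K]$.

This redistribution is the classical ground-state transformation (compare [13]). It uses the lowest eigenvector of the whole interface matrix.

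## 6. Conclusions

For resistor networks torn in the natural way, the gap between DTM and VTM can be polynomial in the condition number, and tuning the impedances does not close it. Under generic delays the worst-case exponent is exactly $3/4$. Equalizing the delays, or changing the splitting, restores the exponent $1/2$.

Our rates are asymptotic. The slow modes may have very high frequency, and we do not estimate when they begin to dominate. We also do not treat multilevel tearing or the dependence of the constants on the subgraph size.

## Appendix A. Proof of the speed limit

Orient each line $e$, and call its ports $a\in\mathcal P_j$ and $b\in\mathcal P_k$. We need three lemmas. The first is a form of the Hale–Silkowski argument [8, 9].

**Lemma A.1**: Let the delays be generic and at least $1$, and let $\rho\ge1$. If some $v\ne0$ has $|p_a|\le\rho|q_{a'}|$ at every port, then $\delta\le\log\rho$.

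**Proof:** The polynomial $F(z)=\det(\mathbf I-\operatorname{diag}(z)\Pi R)$ has $F(0)=1$. By hypothesis, it has a zero with all $|z_a|\le\rho$. Let $r$ be the least real number for which it has a zero in the polydisc $|z_a|\le e^{r\tau_a}$. Then $r\le\log\rho$, and the open polydisc contains no zero.

Take a zero in the closed polydisc, and fix those coordinates that lie on their boundary circles. As a function of the other coordinates, $F$ is a limit of zero-free functions and has an interior zero. By Hurwitz's theorem it vanishes identically. Hence there is a zero $z_a=\zeta_ae^{r\tau_a}$ with all $|\zeta_a|=1$.

The entire function $s\mapsto F((\zeta_ae^{-s\tau_a})_a)$ vanishes at $-r$ and is not identically zero. By Kronecker's theorem there are real $\nu_m$ with $e^{-i\nu_m\tau_a}\to\zeta_a$ for all $a$. Hurwitz's theorem now gives modes with exponents $s_m+i\nu_m$, where $s_m\to-r$. ∎

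**Lemma A.2**: Let $U$ be a set of ports. Let $J$ be a real port vector that vanishes on $U$ and sums to zero at each processor. There is a real $y$, depending linearly on $J$, such that

$$(\Lambda y)_a=J_a\quad(a\notin U),\qquad(\Lambda y)_a=-c_ay_a\quad(a\in U),\qquad\max_{\mathcal P_j}|y|\le C\max_{\mathcal P_j}|J|.$$

**Proof:** At each processor, solve $(\Lambda_j+\operatorname{diag}(c\mathbf 1_U))y=J$. If this matrix is singular, its kernel consists of the constants, and we choose the solution of mean zero. Otherwise, summing the equations gives $\sum(g_a+c_a\mathbf 1_U(a))y_a=0$. In both cases $\min y\le0\le\max y$. Hence $\max|y|^2\le CE_j(y)\le Cy^{T}J$, which gives the bound. ∎

**Lemma A.3**: For a tile $T$, let $\mathcal J_T$ be the space of real vectors on its ports that sum to zero at each processor. This space contains a vector $J^0$ with all entries $\pm1$. Moreover, there are $r_0=r_0(K)>0$ and a continuous map $\Phi_T:[-r_0,r_0]^T\to\mathcal J_T$ such that $J=\Phi_T(t)$ satisfies

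$$\|J\|_\infty\le2,\qquad J_a^2-J_b^2=t_e\quad(e\in T).$$

**Proof:** An Euler tour that starts at a processor of degree at least four splits there into two closed trails. Mark one line in each trail. Follow the tour from port to port, changing sign at every step except across the two marked lines. The number of sign changes is even, so this defines $J^0\in\mathcal J_T$. It is a flow on a signed graph in the sense of [14].

We claim that the derivative of $J\mapsto(J_a^2-J_b^2)_{e\in T}$ at $J^0$ maps $\mathcal J_T$ onto $\mathbb R^T$. Suppose that $(\theta_e)$ is orthogonal to its range. Then there are numbers $\nu_j$ with $\theta_eJ_a^0=\nu_j$ and $-\theta_eJ_b^0=\nu_k$. Thus $\nu$ keeps its value across unmarked lines and changes sign across marked ones. The first closed trail forces $\nu=0$ at its starting point. By connectedness $\nu\equiv0$, and so $\theta=0$.

The implicit function theorem now gives $\Phi_T$. There are finitely many multigraphs with at most $K$ edges, so $r_0$ depends only on $K$. ∎

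**Proof of Theorem 5.1:**

Put $\eta=4\log N/D$. Since some processor is grounded, $D<N$, and hence

(A.1) $$Ne^{-\eta D}=N^{-3}\le\eta^3.$$

We choose $L$ large in terms of $K$, and then $M\ge L$ large in terms of $K$ and $L$. By taking $C_0$ large, we may then assume that $\eta$ is small in terms of all three. The constants $C$ below do not depend on $L$ or $M$.

Fix any impedances. Put $\varepsilon=M\eta^{3/2}$ and $c_T=\max_{e\in T}c_e$. We construct a potential to which Lemma A.1 applies.

*Step 1. Tiles of very small admittance.* Suppose that some tile has $c_T<M^2\eta^{3/2}$. Apply Lemma A.2 to $J^0$, with $U$ the set of ports outside $T$, and take $v=y$. On $U$ we have $p=0$. On $T$, both $\sqrt{c_a}|p_a|$ and $\sqrt{c_a}|q_a|$ differ from $1$ by at most $Cc_T$. Lemma A.1 gives $\delta\le CM^2\eta^{3/2}$, as required. We may therefore assume that

(A.2) $$c_T\ge M^2\eta^{3/2}\quad\text{for every tile }T.$$

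Call a tile and its lines *soft* if $c_T\le\sqrt\eta$. All other tiles and lines, including lines in no tile, are *hard*. Let $m_j$ be the largest $c_T$ among the soft tiles meeting processor $j$, or zero if there are none. Define

$$\eta_e=\eta,\quad V_e=L\eta^{3/2}(m_j+m_k)\quad\text{for soft }e,\qquad \eta_e=V_e=0\quad\text{for hard }e.$$

Note that $V_e\le2L\eta^2$. The quantity $V_e$ reserves power for the circulating currents of Step 3.

*Step 2. The real part.* We find a positive port vector $x$, with currents $\omega=\Lambda x$, of the form

(A.3) $$x_a=X_ee^{\psi_e/2},\quad x_b=X_ee^{-\psi_e/2},\quad\omega_a=X_e(\sigma_e+f_e),\quad\omega_b=X_e(\sigma_e-f_e).$$

We require that, for some $\alpha\in[0,1]$,

(A.4) $$|\psi_e|\le\eta_e,\qquad\psi_e=-\eta_e\operatorname{sign}f_e\quad\text{if }f_e\ne0,$$

(A.5) $$\sigma_e=\alpha\varepsilon(c_e-4|f_e|)_+-(V_e-\eta|f_e|)_+.$$

Fix $Q\ge\max_e\max(c_e/4,V_e/\eta)$. Consider parameters $\psi_e\in[-\eta_e,\eta_e]$, $\chi_e\in[0,Q]$ and $\alpha\in[0,1]$. Define $\sigma_e$ by (A.5) with $\chi_e$ in place of $|f_e|$. For a vector $X$ indexed by lines, define $x$ by the first two formulas of (A.3), and set

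$$(HX)_e=\tfrac12\big((\Lambda x)_a+(\Lambda x)_b\big)-\sigma_eX_e.$$

The matrix $H$ is irreducible and has nonpositive off-diagonal entries. By the Perron–Frobenius theorem, it has a unique positive eigenvector $X$ of sum one, with a real eigenvalue $\mu$. Both depend continuously on the parameters.

Put $f_e=(\omega_a-\omega_b)/(2X_e)$. Map $(\psi_e,\chi_e,\alpha)$ to $(\psi_e-f_e,\,|f_e|,\,\alpha+\mu)$, and project each coordinate onto its interval. Brouwer's theorem gives a fixed point. At this point (A.4) and (A.5) hold, and (A.3) holds with $\sigma_e+\mu$ in place of $\sigma_e$. It remains to prove that $\mu=0$.

The power delivered by a line is

(A.6) $$x_a\omega_a+x_b\omega_b=2X_e^2\big[(\sigma_e+\mu)\cosh(\psi_e/2)-|f_e|\sinh(\eta_e/2)\big].$$

If $\mu<0$, then $\alpha=0$ and (A.6) is negative on every line. This contradicts $E(x)\ge0$.

So $\mu\ge0$, and $\omega_a+\omega_b\ge-2V_eX_e\ge-X_e$. Expanding the left side by (2.1) gives $w_{ad}x_d\le Cx_a$ for all ports $a,d$ of a common processor. Therefore:

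(A.7) The values of $x$ on any one processor, or on any one tile, differ by at most a factor $C$.

Suppose now that $\mu>0$, so that $\alpha=1$. We use a discrete Picone identity with exponential weights. Put

$$\Gamma_j=\sum_{\{a,d\}\subset\mathcal P_j}w_{ad}\frac{(x_a-x_d)^2}{x_ax_d}.$$

Then $\sum_{a\in\mathcal P_j}\omega_a/x_a=\gamma_j-\Gamma_j$. By (A.7), we also have $(\omega_a/x_a)^2\le C(\Gamma_j+\gamma_j)$.

Let $\pi_j=e^{-\eta\operatorname{dist}(j,j_0)}$. Let $\pi_e$ and $\pi_T$ be the largest weights on a line and on a tile. All weights on $T$ are at least $\pi_T/2$. The two facts above give

(A.8) $$\sum_j\pi_j\sum_{a\in\mathcal P_j}\frac{\omega_a}{x_a}+\frac1C\sum_e\pi_ef_e^2\le2\sum_j\pi_j\gamma_j.$$

The contribution of line $e$ to the first sum is

$$(\sigma_e+\mu)\big(\pi_je^{-\psi_e/2}+\pi_ke^{\psi_e/2}\big)+f_e\big(\pi_je^{-\psi_e/2}-\pi_ke^{\psi_e/2}\big).$$

The first term is at least $\pi_e[\varepsilon(c_e-4|f_e|)_+-3V_e]$. On a soft line the second term is nonnegative, by (A.4) and $|\log(\pi_j/\pi_k)|\le\eta$. On a hard line it is at least $-\eta\pi_e|f_e|$.

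In each tile, choose one line with $c_e=c_T$ and use $(c_e-4|f_e|)_+\ge c_T-4|f_e|$ there. Discard this nonnegative term on all other lines. Completing squares in (A.8) yields

$$\sum_T\pi_T\Big(\frac{\varepsilon c_T}2-C\varepsilon^2\Big)-C\eta^2\sum_{e\text{ hard}}\pi_e-3\sum_e\pi_eV_e\le2\sum_j\pi_j\gamma_j.$$

The terms are bounded as follows.

- By (A.2), $\varepsilon^2\le\eta^{3/2}c_T$.
- On a hard tile, $\eta^2\le\eta^{3/2}c_T$.
- Since degrees and tile sizes are bounded, $\sum_e\pi_eV_e\le CL\eta^{3/2}\sum_T\pi_Tc_T$.
- Grounded processors, and lines in no tile, have weight at most $e^{-\eta D}$.

With (A.1), we obtain

$$(M/2-CL)\,\eta^{3/2}\sum_T\pi_Tc_T\le C\eta^3.$$

A tile at $j_0$ has $\pi_Tc_T\ge M^2\eta^{3/2}$, so this is false for large $M$. Hence $\mu=0$.

*Step 3. The imaginary part.* We now add circulating currents that make $W_a=W_b$ on every soft line. For a line $e$ in a soft tile $T$, the mismatch left by $x$ is

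$$\Delta_e=c_e^2(x_a^2-x_b^2)+\omega_a^2-\omega_b^2=X_e^2(2c_e^2\sinh\psi_e+4\sigma_ef_e).$$

By (A.5), $4|\sigma_ef_e|\le\varepsilon c_e^2+V_e^2/\eta$. Using $c_T\le\sqrt\eta$, (A.2) and $M\ge L$, we get

(A.9) $$|\Delta_e|\le X_e^2(3\eta c_T^2+\varepsilon c_T^2+4L^2\eta^3)\le8\eta^{3/2}c_TX_e^2.$$

Define $B_T>0$ by $B_T^2=16r_0^{-1}\eta^{3/2}c_T\max_{e\in T}X_e^2$. Given numbers $t_e\in[-r_0,r_0]$ on the soft lines, put $J=B_T\Phi_T(t|_T)$ on each soft tile. Let $U$ be the set of hard ports, put $J=0$ there, and take $y$ from Lemma A.2. By (A.7), on a soft line,

(A.10) $$|J_a|+|y_a|\le C\eta^{3/4}\sqrt{m_j}\,X_e,\qquad |J_b|+|y_b|\le C\eta^{3/4}\sqrt{m_k}\,X_e.$$

Since $c_Tm_j,\,c_Tm_k\le\eta$, it follows that $c_e^2|y_a^2-y_b^2|\le C\eta B_T^2$. Together with (A.9), this shows that the continuous map

$$t_e\longmapsto-\frac{\Delta_e+c_e^2(y_a^2-y_b^2)}{B_T^2}$$

sends the cube into itself. Take a fixed point and put $v=x+iy$. Then $W_a=W_b$ on every soft line.

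We now fix $L$ so large that (A.10) implies

(A.11) $$|y_aJ_a+y_bJ_b|\le\tfrac12V_eX_e^2.$$

This choice depends only on $K$.

*Step 4. Comparing the waves.* On a soft line, (3.2), (A.5), (A.6) and (A.11) give

$$|p_b|^2-|q_a|^2=2(P_a+P_b)\le X_e^2\big[6\varepsilon(c_e-4|f_e|)_+-V_e\big].$$

Here we used $(V_e-\eta|f_e|)_++\eta|f_e|\ge V_e$. If the right side is positive, then $|f_e|<c_e/4$ and $|\sigma_e|\le6\varepsilon c_e$. In that case $|\omega_a|\le c_eX_e/3$, so $\operatorname{Re}q_a\ge\sqrt{c_e}X_e/2$. In either case,

$$|p_b|^2\le(1+24\varepsilon)|q_a|^2.$$

On a hard line, $p_b$ is real by the choice of $U$, and

$$p_b-\operatorname{Re}q_a=2\sigma_eX_e/\sqrt{c_e},\qquad0\le\sigma_e\le\varepsilon c_e.$$

If $\sigma_e>0$, then $|f_e|<c_e/4$, and again $\operatorname{Re}q_a\ge\sqrt{c_e}X_e/2$. Thus $|p_b|\le(1+4\varepsilon)|q_a|$.

The same estimates hold with $a$ and $b$ exchanged. Lemma A.1 gives $\delta\le12\varepsilon=12M\eta^{3/2}$. ∎

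## Appendix B. Proofs of the remaining results

**Lemma B.1**: Give all lines between $j$ and $k$ the same admittance $c_{jk}$, where $0<\beta\le c_{jk}\le2$. Suppose that every $\xi\ge0$ on the processors satisfies

(B.1) $$\mathcal T(\xi):=\sum_j\gamma_j\xi_j+\sum_{j\sim k}c_{jk}^2|\xi_j-\xi_k|\ \ge\ \sum_{j\sim k}\Big(\beta c_{jk}+\frac{c_{jk}^4}4\Big)(\xi_j+\xi_k).$$

Then $\delta\ge\beta/C$ for all delays in $[1,K]$.

**Proof:** Take a mode and put $d=-\operatorname{Re}s$. Then $|p_a|^2=e^{2d\tau_a}|q_{a'}|^2$, while $\|p\|^2-\|q\|^2=4E(v)$. Hence $d\ge0$. We may assume that $d/\beta$ is smaller than a suitable constant. By (3.2),

$$E(v)\le Cd\sum_aW_a,\qquad|W_a-W_{a'}|\le Cd(W_a+W_{a'}).$$

By (2.2), $\sum_a|(\Lambda v)_a|^2/c_a\le C(d/\beta)\sum_aW_a$. Therefore $\sum_aW_a\le2\sum_ac_a|v_a|^2$. Since $c_a^2|v_a|^2=c_aW_a-|(\Lambda v)_a|^2$, it follows that

$$E(v)+\sum_ec_e^2\big||v_a|^2-|v_b|^2\big|\le Cd\sum_ac_a|v_a|^2.$$

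Put $\xi_j=\max_{\mathcal P_j}|v|^2$. By (2.2), we have $\gamma_j\xi_j\le CE_j(v)$ and

$$c_a^2(\xi_j-|v_a|^2)\le Cc_a^2\sqrt{\xi_jE_j(v)}\le c_a^4\xi_j/4+CE_j(v).$$

Using one line for each adjacent pair, we obtain

$$\mathcal T(\xi)\le\sum_{j\sim k}\big(Cd\,c_{jk}+c_{jk}^4/4\big)(\xi_j+\xi_k).$$

Comparison with (B.1) gives $Cd\ge\beta$. ∎

**Lemma B.2**: Consider a forest of maximum degree three whose vertices of degree at most one are grounded. Suppose that deleting the grounded vertices and the vertices of degree three leaves paths with at most $\ell$ vertices, where $\ell\ge1$. Then every $\xi\ge0$ on the forest satisfies

$$\sum_j\xi_j\le9\ell\Big(\sum_{\text{edges }jk}|\xi_j-\xi_k|+\sum_{j\text{ grounded}}\xi_j\Big).$$

**Proof:** By integrating over level sets, it suffices to treat the indicator of a connected set $S$. Let $S$ contain $b$ vertices of degree three and $m$ grounded vertices, and let $\partial$ edges leave it. The identity $\sum_S(\deg-2)=\partial-2$ gives $b+2\le\partial+2m$. Deleting these at most $b+m$ vertices leaves at most $2(b+m)+1$ paths. Hence $|S|\le3\ell(b+m+1)\le9\ell(\partial+m)$. ∎

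**Proof of Theorem 5.2:**

*Part 1.* Put $c=\sqrt\lambda$. For a mode, let $z=e^s$ and $\omega=\Lambda v$. Since $\|R\|\le1$, we have $|z|\le1$. Decomposing (3.3) in the eigenspaces $\Pi=\pm1$ gives

$$(1+z)\omega_+=c(1-z)v_+,\qquad(1-z)\omega_-=c(1+z)v_-.$$

Replacing $z$ by $-z$ exchanges the two equations. Also, the last sum in (2.3) is bounded by both $4\|v_+\|^2$ and $4\|v_-\|^2$. We may therefore assume that $\operatorname{Re}z\ge0$.

Put $\theta=(1-z)/(1+z)$, so that $|\theta|\le1$ and $\operatorname{Re}\theta\ge0$. Then $\omega_+=c\theta v_+$, $v_-=\theta\omega_-/c$, and

(B.2) $$E(v)=\theta c\|v_+\|^2+\bar\theta\,\|\omega_-\|^2/c.$$

Suppose that $\operatorname{Re}\theta/c$ is smaller than a suitable constant. Since $\|\omega_-\|^2\le CE(v)$, the real part of (B.2) gives $E(v)\le2c\operatorname{Re}\theta\,\|v_+\|^2$. It follows that $v_+\ne0$ and $\|\omega_-\|<c\|v_+\|$. The imaginary part of (B.2) then shows that $\theta$ is real. Hence $\|v_-\|^2\le CE(v)$, and (2.3) gives $\lambda\le Cc\theta$.

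In every case $\operatorname{Re}\theta\ge\sqrt\lambda/C$. Finally,

$$-2\operatorname{Re}s\ge1-|z|^2=\frac{4\operatorname{Re}\theta}{|1+\theta|^2}\ge\operatorname{Re}\theta.$$

*Part 2.* Let $\varphi>0$ attain $\lambda$, and put $F_{jk}=(\varphi_j-\varphi_k)/(\varphi_j+\varphi_k)\in(-1,1)$. The eigenvalue equation at $j$ gives

$$\lambda=\gamma_j+\sum_{k:\,k\sim j}\frac{2F_{jk}}{1+F_{jk}}\le\gamma_j+\sum_{k:\,k\sim j}(2F_{jk}-F_{jk}^2).$$

Choose $c_{jk}=(F_{jk}^2+\lambda/K^2)^{1/4}$. Multiply the inequality by $\xi_j/2$ and sum over $j$. Since $|F_{jk}|\le c_{jk}^2$ and degrees are at most $K$,

$$\mathcal T(\xi)\ge\frac\lambda2\sum_j\xi_j+\frac12\sum_{j\sim k}F_{jk}^2(\xi_j+\xi_k)\ge\frac12\sum_{j\sim k}c_{jk}^4(\xi_j+\xi_k).$$

Thus Lemma B.1 applies with $\beta=\frac14(\lambda/K^2)^{3/4}$.

*Part 3.* Keep one of the two routes through each quadrilateral of Example 4.2. This leaves a tree to which Lemma B.2 applies with $8\ell$ in place of $\ell$. Every other processor is adjacent to this tree. Taking $\xi=u^2$ and using the Cauchy–Schwarz inequality gives $\lambda\ge1/(C\ell^2)$. A tent function along one subdivided edge gives $\lambda\le C/\ell^2$.

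With $D=4h\ell$ we have $\log N/D\le C/\ell$. For large $h$, Theorem 5.1 therefore gives $\delta^*\le C\ell^{-3/2}\le C\lambda^{3/4}$. Part 2 gives the matching bound. ∎

**Proof of Theorem 5.3:**

The upper bound follows from Theorem 5.1 and Example 4.1. For the lower bound, we place the larger admittance on a forest whose number of rows doubles at regular intervals.

Number the rows and columns of the processor mesh from $0$ to $n-1$. Put $r=\lfloor\frac14\log_2n\rfloor$ and $\ell=\lfloor(n-1)/(r+1)\rfloor\asymp n/\log n$. Temporarily allow all nonnegative row numbers, and build a forest $\mathcal F$ as follows.

1. Include every row whose number is divisible by $2^r$.
2. For $i=1,\dots,r$, include each row $y$ that is an odd multiple of $2^{r-i}$, from column $i\ell$ to the right boundary. Join its left end along column $i\ell$ to row $y-2^{r-i}$.
3. Discard everything above row $n-1$.

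A vertical path crosses only rows that start farther to the right. Hence $\mathcal F$ is a forest of maximum degree three, and its leaves lie on the boundary. After its start, each row below the top one branches at every later column $i\ell$. For large $n$, Lemma B.2 therefore applies with $4\ell$ in place of $\ell$.

Let $\theta=\epsilon_0/\ell$, with $\epsilon_0<1$ a small constant. Set $c_{jk}=\sqrt\theta$ on the edges of $\mathcal F$, and $c_{jk}=\theta$ elsewhere. Lemma B.2 gives

$$\sum_{j\in\mathcal F}\xi_j\le C\ell\,\theta^{-1}\mathcal T(\xi).$$

Every processor lies fewer than $2^r$ steps above a full row of $\mathcal F$. Summing along these vertical paths gives

$$\sum_j\xi_j\le2^r\Big(\sum_{j\in\mathcal F}\xi_j+\theta^{-2}\mathcal T(\xi)\Big).$$

Take $\beta=\theta^{3/2}$, so that $c_{jk}^4\le\beta c_{jk}$. The right side of (B.1) is at most

$$8\theta^2\sum_{j\in\mathcal F}\xi_j+8\theta^{5/2}\sum_j\xi_j\le C\big(\epsilon_0+2^r\sqrt\theta\big)\mathcal T(\xi).$$

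Since $2^r\sqrt\theta\to0$, inequality (B.1) holds for small $\epsilon_0$ and large $n$. Lemma B.1 gives $\delta\ge\theta^{3/2}/C\asymp(\log n/n)^{3/2}$. ∎

**Proof of Proposition 5.4:**

Let $\lambda_1\asymp\lambda$ be the smallest eigenvalue of the interface matrix. Let $\phi$ be its positive eigenvector, copied to both ports of each line. Put

$$d_a=\lambda_1/2-(\Lambda\phi)_a/\phi_a.$$

Then $d_a+d_{a'}=0$, so $\widetilde\Lambda=\Lambda+\operatorname{diag}(d)$ is a splitting of the same system. Its off-diagonal entries are nonpositive, and $\widetilde\Lambda\phi=\frac12\lambda_1\phi$. Its smallest eigenvalue is therefore $\lambda_1/2$. The inner blocks are unchanged, so the subgraphs are SPD.

The eigenvalue equation also gives $\sum_bw_{ab}\phi_b\le C\phi_a$, and hence $\|\widetilde\Lambda\|\le C$. With $Z_e=\lambda^{-1/2}$, the new scattering matrix satisfies $\|\widetilde R\|\le1-\sqrt\lambda/C$. Every mode has $1\le\|\widetilde R\|\max_a|e^{-s\tau_a}|$. Thus $-\operatorname{Re}s\ge\sqrt\lambda/C$ for all delays in $[1,K]$. ∎
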